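\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\reals}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Pb}{\mathbf{(P)}}
\newcommand{\Jp}{J_{\mathrm{per}}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}
\title[Steady and time-dependent controls for the Burgers equation]{Steady controls on the whole interval are optimal for the Burgers equation up to a viscosity-independent factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare a tracking problem for the steady one-dimensional Burgers equation, with zero boundary values, to its time-dependent counterpart. Suppose that the control acts on the whole interval, and that the control bounds, if any, contain zero in their interior. We prove that the steady optimal value is at most a constant times the mean cost of any trajectory of duration at least $\sqrt\lambda$, where $\lambda$ is the Tikhonov parameter. The constant does not depend on the viscosity, the target or the initial state, and without control bounds it is absolute. No smallness condition is needed. If the control acts on a proper subinterval, no viscosity-independent constant exists. An example shows that, without control bounds, the constant cannot be one.
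\end{abstract}
\maketitle

\section{Introduction}
Our subject is the tracking problem
\[
\Pb\quad
\left\{
\begin{aligned}
&\min J(y,u)=\tfrac12\norm{y-y_d}_{L^2(0,1)}^2+\tfrac\lambda2\norm{u}_{L^2(0,1)}^2\\
&\text{subject to}\quad -\nu y''+yy'=Bu\ \text{ in }(0,1),\qquad y(0)=y(1)=0,\\
&\phantom{\text{subject to}}\quad\ \alpha\le u\le\beta\ \text{ a.e. in }(0,1),
\end{aligned}
\right.
\]
where $B$ is the indicator function of an interval $\omega\subset(0,1)$. Merino \cite{merino} studied its finite element approximation under the smallness condition $\norm{Bu}_{L^2}<\nu^2$. In flow control, a steady problem such as $\Pb$ usually stands in for the control of an evolving flow. We estimate what is lost by this substitution, a loss that no mesh refinement can recover.

The known justifications come from turnpike theory; see \cite{pz13} and the survey \cite{tz}. Under smallness conditions, optimal trajectories stay near the steady optimum for most of the time. This is proved for semilinear heat equations in \cite{pz16,pighin}, and a local result for the Navier--Stokes equations is given in \cite{zamorano}. For the Burgers equation, Tr\'elat, Zeng and Zhang \cite{tzz} prove a global exponential turnpike property for small targets. For large targets the closest result is due to Pighin \cite[Theorem 0.4]{pighin}: for a monotone semilinear heat equation controlled on the whole domain, the optimal mean cost converges to the steady optimal value. His proof uses the gradient structure of the equation, which convection destroys.

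Here we allow arbitrary targets and viscosities. Assume that $\beta_*=\min\{-\alpha,\beta\}\in(0,\infty]$. If $\omega=(0,1)$, we show that every trajectory of the time-dependent equation satisfies
\begin{equation}\label{eq:intro}
\inf\Pb\le C\Bigl(1+\frac1{\lambda\beta_*}\Bigr)\,\frac1T\int_0^TJ(y(t),u(t))\,dt\qquad\text{for }T\ge\sqrt\lambda,
\end{equation}
with an absolute constant $C$ (Theorem \ref{t:main}). If $\omega\ne(0,1)$, then for suitable targets periodic controls beat all steady controls by factors that tend to infinity as $\nu\to0$ (Theorem \ref{t:local}). Even for $\omega=(0,1)$ and unconstrained controls, the analogue of Pighin's theorem is false (Theorem \ref{t:strict}), so some factor greater than one is necessary. Our value of $C$ is very large, and we make no attempt to optimize it.

Estimate \eqref{eq:intro} follows from a rigidity property of the equation (Theorem \ref{t:rigid}). The mean of any flow lies near a steady state, at a distance bounded by the standard deviation of the flow. Up to a term of order $1/T$, the force which sustains this state is bounded pointwise by the maximal function of the mean of $|u|$. For monotone operators, a related comparison of the semigroup with the resolvent is classical \cite{brezis}. The Burgers operator is not monotone in $L^2$, and its shocks are exponentially sensitive to the data \cite{kreiss}. For this reason we construct the steady state locally, integrating away from the shocks of the mean flow, and then join the pieces. The tools are Kru\v zkov's entropy inequality \cite{kruzkov}, a stopping radius similar to the one used for Schr\"odinger operators in \cite{shen}, and a Whitney covering \cite{stein}. The passage from local to global rigidity follows the pattern of \cite{fjm}.

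Section 2 fixes the setting, and Section 3 derives the equations of the mean flow. The rigidity estimate is proved in Section 4. Section 5 applies it to $\Pb$ and treats controls on a subinterval. Section 6 contains the example with $\omega=(0,1)$.

\section{The control problem}
Throughout, $\nu,\lambda>0$, $y_d\in L^2(0,1)$, $\omega$ is a nonempty open subinterval of $(0,1)$, and
\[
-\infty\le\alpha<0<\beta\le\infty .
\]
We write $\norm\cdot_p$ for the norm of $L^p(0,1)$, and omit the index if $p=2$. We use $s^\pm=\max\{\pm s,0\}$ and $1/\infty=0$. The letter $C$ denotes absolute constants.

\subsection{The state equation}
Let $W=H^2(0,1)\cap H_0^1(0,1)$ and $A(w)=-\nu w''+ww'$. Thus $A(w)$ is the derivative of the \emph{flux} $\frac12w^2-\nu w'$.

\begin{lemma}\label{l:steady}
For every $v\in L^2(0,1)$ the equation $A(w)=v$ has a solution $w\in W$. Every solution satisfies $\norm w_\infty\le\norm{w'}\le\norm v_1/\nu$ and $\norm w_\infty^2\le2\norm v_1$.
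\end{lemma}
\begin{proof}
Testing with $w$ gives the first estimate, and existence follows from the Leray--Schauder theorem. There is a zero of $w$ at which $w'\ge0$, namely $x=0$ or the next zero. The flux is nonpositive there, so it is at most $\norm v_1$ everywhere. Evaluating it at a maximum of $|w|$ gives the second estimate.
\end{proof}

We shall also use the following local bound.

\begin{lemma}\label{l:riccati}
Let $k\ge0$, and let $q$ be absolutely continuous on $[x,x+s]$ with $2\nu q'\ge q^2-k^2$ a.e. Then $q(x)\le k+2\nu/s$ and $q(x+s)\ge-k-2\nu/s$.
\end{lemma}
\begin{proof}
If $q(x)>k$, then $h=q-k$ stays positive and satisfies $2\nu h'\ge h^2$. Integrating $(1/h)'\le-1/(2\nu)$ gives $1/h(x)\ge s/(2\nu)$. The second bound is the first one for $\xi\mapsto-q(-\xi)$.
\end{proof}

\subsection{Time-dependent controls}
\begin{definition}
A trajectory on $(0,T)$ is a pair $(y,u)$ with
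\[
y\in L^2(0,T;W)\cap H^1(0,T;L^2(0,1)),\qquad u\in L^2(0,T;L^2(0,1)),
\]
and $y_t+A(y)=Bu$. It is admissible if $\alpha\le u\le\beta$ a.e. Its mean cost is
\[
J_T(y,u)=\frac1T\int_0^TJ(y(t),u(t))\,dt.
\]
For a time-periodic trajectory, $\Jp(y,u)$ denotes the mean cost over a period.
\end{definition}
The state of a trajectory belongs to $C([0,T];H_0^1(0,1))$. Its initial value is arbitrary. Every feasible pair of $\Pb$ is an admissible periodic trajectory, so the infimum of $\Jp$ over these trajectories is at most $\inf\Pb$. We are interested in the reverse inequality.

\section{The averaged equations}
In this section and the next, $\omega=(0,1)$ and $(y,u)$ is a trajectory on $(0,T)$. We extend $y$ and $u$ to odd $2$-periodic functions of $x$. The extensions solve the same equation on $\reals\times(0,T)$, with the same local regularity. We use the weighted mean
\[
\av z=\int_0^T\varphi(t)z(t)\,dt,\qquad\varphi(t)=\frac2T\sin^2\frac{\pi t}T,
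\]
and define
\begin{equation}\label{eq:defs}
m=\av y,\qquad\sigma=\av{(y-m)^2},\qquad g=\av{|u|}+\frac{2\pi}T\sqrt\sigma .
\end{equation}
The mean flux, and its parts carried by positive and negative velocities, are
\[
U=\tfrac12(m^2+\sigma)-\nu m',\qquad U_\pm=\tfrac12\av{(y^\pm)^2}\mp\nu m_\pm',\qquad\text{where }m_\pm=\av{y^\pm}.
\]
Thus $m=m_+-m_-$ and $U=U_++U_-$. About every integer, $m$ is odd and $\sigma,g,U$ are even. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
2\nu m'\ge m^2-2U,\qquad \pm2\nu m_\pm'\ge m_\pm^2-2U_\pm\qquad\text{a.e.}
\end{equation}

\begin{lemma}\label{l:entropy}
We have $U\in H^1_{\rm loc}(\reals)$ and $|U'|\le g$. For all $x<x'$ outside a null set,
\begin{equation}\label{eq:entropy}
U_+(x')\le U_+(x)+\int_x^{x'}g .
\end{equation}
\end{lemma}
\begin{proof}
Since $\int_0^T\varphi'^2/\varphi=4\pi^2/T^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weight}
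\int_0^T|\varphi'|\,|y-m|\,dt\le\frac{2\pi}T\sqrt\sigma .
\end{equation}
Averaging the equation yields $U'=\av u+\int_0^T\varphi'(y-m)\,dt$, which proves the first claim. Next, multiply the equation by $\eta'(y)$, where $\eta$ is a smooth convex approximation of $s^+$ with $0\le\eta'\le1$, and drop the term $\nu\eta''(y)y_x^2$. In the limit,
\[
\partial_ty^++\partial_x\bigl(\tfrac12(y^+)^2-\nu\,\partial_xy^+\bigr)\le|u|
\]
in the sense of distributions. Hence $U_+'\le\av{|u|}+\int_0^T\varphi'\,(y^+-\max\{m,0\})\,dt$. By \eqref{eq:weight}, the right-hand side is at most $g$.
\end{proof}

\begin{lemma}\label{l:global}
We have $U(1)\le\norm g_1$ and $\norm m_\infty^2\le4\norm g_1$.
\end{lemma}
\begin{proof}
The functions $m_\pm$ and $\av{y^2}$ are continuous and nonnegative, and vanish at $0$ and $1$. Therefore
\[
\limsup_{s\downarrow0}\frac1s\int_0^sU_+\le0,\qquad\limsup_{s\downarrow0}\frac1s\int_{1-s}^1U_-\le0 .
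\]
The first inequality and \eqref{eq:entropy} give $U_+\le\norm g_1$ a.e. in $(0,1)$. The second then gives $U(1)\le\norm g_1$. Consequently $U\le2\norm g_1$ on $\reals$. The bound for $m$ follows from \eqref{eq:jensen} and Lemma \ref{l:riccati} with $s\to\infty$.
\end{proof}

\section{Steady approximation of the Burgers equation}
Let $\M g(x)$ be the supremum of the mean values of $g$ over the closed intervals of length at most $2$ that contain $x$. Then $g\le\M g$ a.e., and $\norm{\M g}\le C\norm g$ by the Hardy--Littlewood theorem \cite{stein}. We fix a truncation level $\Lambda\in(0,\infty]$ and put
\[
G=\min\{\Lambda,\M g\},\qquad E=\sigma+(\M g)^2/\Lambda .
\]
The goal of this section is to find $w\in W$ with
\begin{equation}\label{eq:goal}
|A(w)|\le CG\ \text{ a.e.},\qquad\norm{w-m}^2\le C\norm E_1 .
\end{equation}

Given a base point $x_*$, define the truncated flux $V$ and the defect $f$ by
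\[
V(x)=U(x_*)+\int_{x_*}^xU'\,\mathbf 1_{\{g\le\Lambda\}},\qquad f=\tfrac12\sigma+V-U .
\]
On an interval $K\ni x_*$ we have $|V-U|\le\Lambda^{-1}\int_Kg^2$. Thus
\begin{equation}\label{eq:V}
|V'|\le\min\{\Lambda,g\},\qquad\M|V'|\le G,\qquad\int_K|f|\le\int_KE\quad\text{if }x_*\in K,\ |K|\le1 .
\end{equation}
If $w$ solves the Riccati equation
\begin{equation}\label{eq:ric}
\nu w'=\tfrac12w^2-V,
\end{equation}
then $A(w)=V'$, and the difference $d=w-m$ satisfies
\begin{equation}\label{eq:d}
\nu d'=\tfrac12(w+m)\,d-f .
\end{equation}

Two ranges of $\norm g_1$ can be treated at once.

\begin{lemma}\label{l:easy}
If $\norm g_1\ge\Lambda/3$ or $\norm g_1\le\nu^2$, then \eqref{eq:goal} holds for some $w\in W$.
\end{lemma}
\begin{proof}
In the first case take $w=0$. Lemma \ref{l:global} gives $\norm m^2\le12\norm g_1^2/\Lambda\le12\norm E_1$.

In the second case let $x_*=0$, and let $w\in W$ solve $A(w)=V'$. Lemmas \ref{l:steady} and \ref{l:global} give $|w|\le\nu$ and $|m|\le2\nu$. Equation \eqref{eq:d} holds with $f+c$ in place of $f$, for some constant $c$. Its integrating factor lies between $e^{-2}$ and $e^2$. Since $d(0)=d(1)=0$, we obtain first $|c|\le C\norm f_1$ and then $\nu|d|\le C\norm f_1$. As $|d|\le3\nu$, it follows that $d^2\le C\norm E_1$.
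\end{proof}

\subsection{A partition adapted to the flow}
We assume from here to the end of Lemma \ref{l:local} that
\begin{equation}\label{eq:range}
\nu^2<\norm g_1<\Lambda/3 .
\end{equation}
Let $\delta=10^{-3}$. To an interval $I=I(x,r)=[x-r,x+r]$ we assign the velocity scale
\[
R_I=\Bigl(2\max\{0,\min_IU\}+\frac{\nu^2}{r^2}\Bigr)^{1/2}.
\]
We call $I$ \emph{regular} if $\int_Ig\le\delta R_I^2$, and \emph{short} if $\Lambda r\le R_I^2$. Each property passes to subintervals.

\begin{lemma}\label{l:partition}
There are points $0=x_0<\dots<x_N=1$ and radii $r_j\in(0,1)$ with the following properties, where $I_j=I(x_j,r_j)$, $\tilde I_j=I(x_j,r_j/2)$, $R_j=R_{I_j}$ and $K_j=[x_j,x_{j+1}]$.
\begin{itemize}
\item[(a)] Each $I_j$ is regular or short, and $R_j^2/r_j\le CG$ on $I_j$.
\item[(b)] We have $K_j\subset\tilde I_j\cap\tilde I_{j+1}$ and $|K_j|\ge\frac1{12}\max\{r_j,r_{j+1}\}$. If $I_j$ and $I_{j+1}$ are both regular, then $\frac12R_j\le R_{j+1}\le2R_j$.
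\item[(c)] No point belongs to more than $28$ of the intervals $\tilde I_j$.
\end{itemize}
\end{lemma}
\begin{proof}
Sufficiently small intervals are regular. An interval $I$ of radius $1$ satisfies $\int_Ig=2\norm g_1$ and, by Lemma \ref{l:global} and \eqref{eq:range}, $R_I^2<3\norm g_1<\Lambda$. It is therefore neither regular nor short. By continuity there is a largest radius $r(x)\in(0,1)$ for which $I(x,r(x))$ is regular or short. The function $r$ is $1$-Lipschitz, because both properties pass to subintervals. By maximality, $I=I(x,r(x))$ satisfies
\[
\delta R_I^2\le\int_Ig\qquad\text{and}\qquad R_I^2\le\Lambda r(x).
\]
With $r_j=r(x_j)$, this proves (a) for any choice of the points.

Starting from $x_0=0$, put $x_{j+1}=x_j+r_j/8$ as long as $1-x_j>r_j/4$. When this condition first fails, put $x_{j+1}=1$ and stop. This happens at some finite $j\ge1$, and then $1-x_j>r_{j-1}/8\ge r_j/9$. Hence, for every $j<N$,
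\[
\tfrac19r_j\le|K_j|\le\tfrac14r_j,\qquad\tfrac34r_j\le r_{j+1}\le\tfrac54r_j .
\]
This gives the first part of (b). If $I_j$ is regular, then $\min_{I_{j+1}}U\le\min_{I_j}U+\delta R_j^2$, since the two intervals meet. Thus $R_{j+1}^2\le4R_j^2$. The same argument applies with the indices exchanged.

Finally, if $x\in\tilde I_j$, then $\frac23r(x)\le r_j\le2r(x)$. The corresponding points $x_j$ lie in $I(x,r(x))$ and are at least $\frac2{27}r(x)$ apart. This proves (c).
\end{proof}

\subsection{Local approximation and gluing}
The next lemma is the central step. On a regular interval where the viscosity is small, the entropy inequality prevents the mean flow from rising from the negative branch of $m^2=2U$ to the positive one. There is then a point from which \eqref{eq:ric} can be integrated stably in both directions.

\begin{lemma}\label{l:local}
There are functions $w_j\in H^2(\tilde I_j)$, $0\le j\le N$, with $w_0(0)=w_N(1)=0$ and
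\begin{equation}\label{eq:locerr}
\int_{\tilde I_j}(w_j-m)^2\le C\int_{\tilde I_j}E .
\end{equation}
For each $j$, either $w_j=0$, or $I_j$ is regular and there is $z_j\in\tilde I_j$ such that, a.e. in $\tilde I_j$,
\begin{equation}\label{eq:locbd}
|A(w_j)|\le G,\qquad|w_j|\le7R_j,\qquad|w_j'(x)|\le C\Bigl(\frac{R_j}{|x-z_j|}+\frac{G(x)}{R_j}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
We omit the index on $I,\tilde I,r,R,w,z$. On $I$ we have $2U\le R^2+2\int_Ig$. Lemma \ref{l:riccati} with $s=r/2$ gives
\begin{equation}\label{eq:mbound}
|m|\le\Bigl(R^2+2\int_Ig\Bigr)^{1/2}+\frac{4\nu}r\qquad\text{on }\tilde I .
\end{equation}

\emph{Step 1: $I$ is not regular.} Then $\Lambda r\le R^2<\delta^{-1}\int_Ig$, so $\M g\ge\delta\Lambda/2$ on $I$. Since $\nu/r\le R$ and $r<1$, \eqref{eq:mbound} gives
\[
m^2\le C\int_Ig\le C\M g\le C(\M g)^2/\Lambda\qquad\text{on }\tilde I.
\]
We take $w=0$.

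\emph{Step 2: rescaling.} Let $I$ be regular, and take $x_*=x_j$. We map $I$ onto $[-1,1]$. We divide $m,m_\pm,w$ by $R$, divide $U,U_\pm,V,\sigma,f$ by $R^2$, and divide $g,G$ by $R^2/r$, keeping the names of these functions. Then \eqref{eq:jensen}, \eqref{eq:entropy}, \eqref{eq:ric} and \eqref{eq:d} hold with $\varepsilon=\nu/(Rr)\le1$ in place of $\nu$. Moreover,
\begin{equation}\label{eq:norm}
\int_{-1}^1g\le\delta,\qquad2\max\{0,\min_{[-1,1]}U\}+\varepsilon^2=1 .
\end{equation}
Now $\tilde I=[-\frac12,\frac12]$. In view of \eqref{eq:V}, it suffices to obtain $\int_{\tilde I}d^2\le C\int_{\tilde I}|f|$, either with $w=0$ or with a solution of \eqref{eq:ric} that satisfies
\begin{equation}\label{eq:scaledbd}
|w|\le7,\qquad|w'(x)|\le C\bigl(|x-z|^{-1}+G(x)\bigr).
\end{equation}
For $j\in\{0,N\}$ the function $m$ is odd, and we must also have $w(0)=0$.

\emph{Step 3: $\varepsilon\ge\delta$.} By \eqref{eq:mbound}, $|m|\le6$ on $\tilde I$. The definition of $U$ then gives $\int_{\tilde I}U\ge-12$, and \eqref{eq:norm} implies $|V|\le14$. If $\int_{\tilde I}|f|\ge\frac12\delta e^{-7/\delta}$, we take $w=0$. Otherwise we put $z=0$ and solve \eqref{eq:ric} with $w(0)=m(0)$. As long as $|d|\le1$, we have $\delta|d'|\le7|d|+|f|$. By Gronwall's lemma, $w$ exists on $\tilde I$ and
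\[
|d|\le\delta^{-1}e^{7/\delta}\int_{\tilde I}|f|\le\tfrac12 .
\]
This bounds $\int_{\tilde I}d^2$ as required. Also $|w|\le7$, and \eqref{eq:ric} gives $|w'|\le C$.

\emph{Step 4: $\varepsilon<\delta$, choice of $z$.} By \eqref{eq:norm} and \eqref{eq:mbound},
\begin{equation}\label{eq:near}
|2U-1|,\ |2V-1|\le0.004\ \text{ on }[-1,1],\qquad|m|\le1.01\ \text{ on }\tilde I .
\end{equation}
We claim that there are no points $a<b$ in $\tilde I$ with $m(a)\le-0.8$ and $m(b)\ge0.8$. Suppose there were, so that $m_-(a)\ge0.8$ and $m_+(b)\ge0.8$. We apply Lemma \ref{l:riccati} to $m_+$ on $[b,b+\frac12]$ and to $-m_-$ on $[a-\frac12,a]$. Since $\sqrt{0.63}+4\varepsilon<0.8$, we find that $2U_+>0.63$ on a subset of $(b,1)$ of positive measure, and that $2U_->0.63$ on a subset of $(-1,a)$ of positive measure. On the latter set, $2U_+=2U-2U_-<0.38$. This contradicts \eqref{eq:entropy}, because $\int_{-1}^1g\le\delta$.

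Let $z$ be the last point of $\tilde I$ at which $m\ge0.8$, or $z=-\frac12$ if there is none. By the claim,
\begin{equation}\label{eq:z}
m\ge-0.8\ \text{ on }[-\tfrac12,z),\qquad m\le0.8\ \text{ on }(z,\tfrac12].
\end{equation}
If $m$ is odd, the claim shows that \eqref{eq:z} holds with $z=0$, and we make this choice instead.

\emph{Step 5: $\varepsilon<\delta$, construction of $w$.} We solve \eqref{eq:ric} with $w(z)=m(z)$. The reflection $w(x)\mapsto-w(-x)$ exchanges the two sides of $z$, so it suffices to treat $[-\frac12,z]$ when $z>-\frac12$. Then $-0.8\le w(z)\le1.01$. By \eqref{eq:near}, $w'>0$ wherever $w=1.01$, and $\varepsilon w'\le-0.09$ wherever $|w|\le0.9$. Following the solution to the left, we see that it exists on $[-\frac12,z]$, with
\[
-0.8\le w\le1.01,\qquad w(x)\ge0.9\quad\text{for }x\le z':=z-20\varepsilon .
\]
Thus $q=\frac12(w+m)$ is at least $0.05$ to the left of $z'$, and at least $-0.8$ between $z'$ and $z$. It follows that $\int_x^sq\ge0.05(s-x)-17\varepsilon$ for $x\le s\le z$. Solving \eqref{eq:d} with $d(z)=0$, we get
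\[
|d(x)|=\Bigl|\frac1\varepsilon\int_x^zf(s)\,e^{-\frac1\varepsilon\int_x^sq}\,ds\Bigr|
\le\frac{e^{17}}\varepsilon\int_x^z|f(s)|\,e^{-(s-x)/(20\varepsilon)}\,ds .
\]
Integration in $x$ gives $\int_{-1/2}^z|d|\le C\int_{\tilde I}|f|$. Since $|d|\le2$, the same bound holds for the integral of $d^2$.

It remains to estimate $w'$. Equation \eqref{eq:ric} gives $|w'|\le C/\varepsilon$, which proves \eqref{eq:scaledbd} for $z-x\le40\varepsilon$. For the other values of $x$ we integrate $\varepsilon w''=ww'-V'$ over $[x,z']$, where $w\ge0.9$. This gives
\[
|w'(x)|\le\frac C\varepsilon\,e^{-0.9(z'-x)/\varepsilon}+\frac1\varepsilon\int_x^{z'}e^{-0.9(s-x)/\varepsilon}\,|V'(s)|\,ds .
\]
The first term is at most $C/(z'-x)\le C/(z-x)$. The kernel in the second term is decreasing and has integral at most $1/0.9$, so this term is at most $CG(x)$ by \eqref{eq:V}.
\end{proof}

Joining the local approximations, we obtain the rigidity estimate.

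\begin{theorem}\label{t:rigid}
There is an absolute constant $C_0$ with the following property. Let $\nu,T>0$ and $\omega=(0,1)$. Let $(y,u)$ be a trajectory on $(0,T)$, and define $m,\sigma,g$ by \eqref{eq:defs}. Then for every $\Lambda\in(0,\infty]$ there is $w\in W$ such that
\[
|A(w)|\le C_0\min\{\Lambda,\M g\}\ \text{ a.e.},\qquad
\norm{w-m}^2\le C_0\Bigl(\norm\sigma_1+\frac{\norm g^2}\Lambda\Bigr).
\]
\end{theorem}
\begin{proof}
By the maximal inequality it suffices to prove \eqref{eq:goal}, and by Lemma \ref{l:easy} we may assume \eqref{eq:range}. Put $z_j=x_j$ when $w_j=0$.

Fix $j<N$ and let $h=|K_j|$. One of the three open thirds of $K_j$ contains neither $z_j$ nor $z_{j+1}$. Its middle third $K'$ has length $h/9$ and distance at least $h/9$ from both points. Choose a smooth function $0\le\chi\le1$ which equals $1$ to the left of $K'$ and $0$ to the right of it, with $|\chi'|\le C/h$ and $|\chi''|\le C/h^2$. Define
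\[
w=\chi w_j+(1-\chi)w_{j+1}\qquad\text{on }K_j .
\]
Near each $x_j$ we have $w=w_j$, so $w\in W$. By convexity, \eqref{eq:locerr} and Lemma \ref{l:partition}(c),
\[
\norm{w-m}^2\le\sum_{j=0}^N\int_{\tilde I_j}(w_j-m)^2\le C\int_{-1/2}^{3/2}E\le C\norm E_1 .
\]

On $K_j\setminus K'$ we have $|A(w)|\le G$. On $K'$ we may assume that $w_i\ne0$ for some $i\in\{j,j+1\}$, and we put $R=R_i$. Lemma \ref{l:partition} gives $\nu\le R_ir_i\le12Rh$ and $R^2/h\le CG$. If both functions are nonzero, it also shows that $R_j$ and $R_{j+1}$ are comparable. Hence, by \eqref{eq:locbd}, the functions $w_j,w_{j+1},w$ are bounded by $CR$ on $K'$, and their derivatives are bounded by $CG/R$. With $D=w_j-w_{j+1}$,
\begin{align*}
A(w)={}&\chi A(w_j)+(1-\chi)A(w_{j+1})-2\nu\chi'D'-\nu\chi''D\\
&+ww'-\chi w_jw_j'-(1-\chi)w_{j+1}w_{j+1}' .
\end{align*}
Each term is bounded by $C(G+R^2/h)\le CG$.
\end{proof}

\section{Steady approximation of the control problem}
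\subsection{Control on the whole interval}
We can now prove the main estimate. The trajectory in it need not be admissible.

\begin{theorem}\label{t:main}
Let $\omega=(0,1)$ and $\beta_*=\min\{-\alpha,\beta\}\in(0,\infty]$. For all $\nu,\lambda>0$, all $y_d\in L^2(0,1)$ and every trajectory $(y,u)$ on $(0,T)$ with $T\ge\sqrt\lambda$,
\[
\inf\Pb\le C\Bigl(1+\frac1{\lambda\beta_*}\Bigr)J_T(y,u),
\]
where $C$ is an absolute constant. For a periodic trajectory of any period, the same estimate holds with $\Jp$ in place of $J_T$.
\end{theorem}
\begin{proof}
Since $\varphi\le2/T$,
\[
\norm{m-y_d}^2+\norm\sigma_1+\lambda\av{\norm u^2}=2\av{J(y,u)}\le4J_T(y,u).
\]
Using $\lambda\le T^2$, we deduce
\[
\lambda\norm g^2\le2\lambda\av{\norm u^2}+8\pi^2\norm\sigma_1\le CJ_T(y,u).
\]
Apply Theorem \ref{t:rigid} with $\Lambda=\beta_*/C_0$, and put $v=A(w)$. Then $(w,v)$ is feasible for $\Pb$, and $\norm v\le C\norm g$. Therefore
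\[
J(w,v)\le\norm{m-y_d}^2+C\norm\sigma_1+C\Bigl(\frac1{\beta_*}+\lambda\Bigr)\norm g^2,
\]
which proves the estimate. For a periodic trajectory, take for $T$ a large multiple of the period.
\end{proof}

\begin{remark}
For unconstrained controls, the horizon $\sqrt\lambda$ has the right order. Fix $\nu$ and $0\ne y_d\in W$. The uncontrolled solution starting at $y_d$ satisfies $\norm{y(t)-y_d}=O(t)$, so $J_T=O(T^2)$. On the other hand, $\inf\Pb\ge c\lambda$ for $\lambda\le1$, where $c>0$ is the optimal value for $\lambda=1$.
\end{remark}

\begin{remark}
Suppose that a periodic trajectory satisfies $|u|\le\beta<\infty$. If $T$ is a large multiple of the period, then $g\le2\beta$. The choice $\Lambda=\infty$ now gives a steady pair with $|v|\le2C_0\beta$ and $J(w,v)\le C\Jp(y,u)$. For such trajectories, the term $1/(\lambda\beta_*)$ can thus be traded for a fixed enlargement of the bounds. We do not know whether it can simply be omitted.
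\end{remark}

\subsection{Control on a subinterval}
A steady state cannot change sign between $\omega$ and the boundary. A nearly steady flow can, if the control combines permanent suction with short pulses of blowing.

\begin{theorem}\label{t:local}
Let $\omega\ne(0,1)$ and $\Gamma>1$. There is $\hat y_d\in L^\infty(0,1)$ with the following property. Given $\lambda>0$ and $\alpha<0<\beta$, let $\nu$ be sufficiently small and $y_d=\nu\hat y_d$. Then there is a smooth admissible periodic trajectory with
\[
\inf\Pb\ge\Gamma\,\Jp(y,u)>0 .
\]
\end{theorem}
\begin{proof}
By the symmetry $y(x)\mapsto-y(1-x)$, we may assume that $b=\sup\omega<1$. Put $\theta=1/(2\Gamma)$. Choose a smooth $1$-periodic function $p\ge0$ with mean $1$ which is positive on a fraction $\theta$ of its period. In this proof, $c>0$ and the constants implied by $O$ may depend on $p$.

Let $p_n$ be the Fourier coefficients of $p$, and let $\mu_n=\sqrt{1+2\pi in}$ with $\operatorname{Re}\mu_n>0$. For $s>0$ define
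\[
\Psi(s,t)=\int_0^\infty\frac{s\,e^{-s^2/4\tau}}{2\sqrt\pi\,\tau^{3/2}}\;e^{t-\tau}p(t-\tau)\,d\tau
=\sum_{n\in\mathbb Z}p_n\,e^{\mu_n^2t-\mu_ns}.
\]
The two expressions agree because the kernel has Laplace transform $\zeta\mapsto e^{-s\sqrt\zeta}$. Thus $\Psi$ is a positive solution of the heat equation, smooth up to $s=0$, with $\Psi(0,t)=e^tp(t)$ and $\Psi(s,t+1)=e\Psi(s,t)$. Since $\operatorname{Re}\mu_n>\frac32$ for $n\ne0$, we have, for $0\le t\le1$,
\begin{equation}\label{eq:Psi}
\Psi=e^{t-s}+O(e^{-3s/2}),\qquad\Psi_s=-e^{t-s}+O(e^{-3s/2}),\qquad\Psi\ge c\min\{s,1\}\,e^{-s}.
\end{equation}
For bounded $s$, the last estimate follows by restricting the integral to $1\le\tau\le2$.

For $L\ge2$ and $0<s\le L$ put
\[
\psi(s,t)=\Psi(s,t)+\Psi(2L-s,t),\qquad Y=-2\psi_s/\psi .
\]
By the Cole--Hopf transformation \cite{hopf}, $Y_t-Y_{ss}+YY_s=0$. Also, $Y$ is $1$-periodic in time and $Y(L,t)=0$. Define $Y_d=-2/s$ on $(1/L,1)$ and $Y_d=2$ on $(1,L)$. Then
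\begin{equation}\label{eq:parts}
\int_{1/L}^L(Y_d^+)^2=\int_{1/L}^L(Y_d^-)^2=4(L-1).
\end{equation}

On $(1,L)$, \eqref{eq:Psi} gives $Y-2=O(e^{-s/2}+e^{-2(L-s)})$. The integral of $(Y-Y_d)^2$ over this interval is therefore bounded independently of $L$. On $(1/L,1)$, the function $sY$ is bounded independently of $L$. Let $s=\xi/L$ with $\xi\ge1$ fixed, and let $L\to\infty$. The reflected term and its derivative are $O(e^{-L})$. Hence $sY\to0$ if $p(t)>0$. If $p(t)=0$, then $\Psi_s(0,t)\ge c$, and so $sY\to-2$. By dominated convergence,
\[
\frac1L\int_0^1\!\!\int_{1/L}^1(Y-Y_d)^2\,ds\,dt
=\int_0^1\!\!\int_1^L(sY+2)^2\big|_{s=\xi/L}\,\frac{d\xi}{\xi^2}\,dt\longrightarrow4\theta .
\]
We fix $L$ so large that $\int_0^1\int_{1/L}^L(Y-Y_d)^2\,ds\,dt\le5\theta(L-1)$.

Let $k=(L-1/L)/(1-b)$ and $s(x)=1/L+k(x-b)$. Put $\hat y_d=kY_d(s(x))$ on $(b,1)$ and $\hat y_d=0$ on $(0,b)$. The function $kY(s(x),k^2t)$ solves the unforced equation with viscosity $1$, and it is smooth slightly to the left of $b$. Multiply it by a smooth cutoff which equals $1$ on $[b,1]$ and drops to $0$ within a thin layer inside $\omega$. Call the product $\hat y$, and let $\hat u=\hat y_t-\hat y_{xx}+\hat y\hat y_x$. Then $\hat u=B\hat u$. If the layer is thin enough, the time mean of $\norm{\hat y-\hat y_d}^2$ is at most $6\theta k(L-1)$.

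The pair $y=\nu\hat y(x,\nu t)$, $u=\nu^2\hat u(x,\nu t)$ is a periodic trajectory for viscosity $\nu$. For small $\nu$ it is admissible, and
\[
0<\Jp(y,u)\le3\theta\nu^2k(L-1)+\tfrac12\lambda\nu^4\sup|\hat u|^2\le4\theta\nu^2k(L-1).
\]
On $(b,1)$, any feasible steady state $w$ solves an autonomous equation $\nu w'=\frac12w^2-\mathrm{const}$ with $w(1)=0$. It is monotone there and does not change sign. By \eqref{eq:parts}, $\inf\Pb\ge2\nu^2k(L-1)$, which finishes the proof.
\end{proof}

Theorems \ref{t:main} and \ref{t:local} give the following characterization.

\begin{corollary}
Fix $\omega$, $\lambda>0$ and $\alpha<0<\beta$. There is a constant $\Gamma$ such that $\inf\Pb\le\Gamma\Jp(y,u)$ for all viscosities, all targets and all admissible periodic trajectories if and only if $\omega=(0,1)$.
\end{corollary}

\section{An example with control on the whole interval}
We finally show that steady controls need not be optimal when $\omega=(0,1)$. In the example, it pays to vary the flux on one side of a shock while keeping it fixed on the other. A steady shock requires equal fluxes on its two sides, whereas an oscillating shock requires only a balance on average.

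\begin{theorem}\label{t:strict}
Let $\omega=(0,1)$ and $\nu,\lambda>0$. There are a smooth target $y_d$ and a smooth periodic trajectory $(y,u)$ such that
\[
\Jp(y,u)<\inf_{w\in W}J(w,A(w)).
\]
In particular, if the control bounds are absent or sufficiently wide, this trajectory is admissible and $\Jp(y,u)<\inf\Pb$.
\end{theorem}
\begin{proof}
Let $a>0$ be small, and put
\[
L=a^{-3},\qquad c=\sqrt{1-2a}\,\Bigl(a-\frac{1-2a}{2L}\Bigr)=a-a^2+O(a^3).
\]
In Steps 1--3 we work on the interval $(-L,3)$, with zero boundary values and viscosity $\varepsilon\to0$. We use the functional
\[
\mathcal J(y,u)=\tfrac12\int_{-L}^3u^2+\gamma(y),\qquad\gamma(y)=c\,y(0)-a\,y(1)+\tfrac12\,y(2).
\]

\emph{Step 1: a finite-dimensional problem.} For $Z=(Z_0,Z_1,Z_2)\in[0,\infty)^3$ let $s_i=\sqrt{2Z_i}$, and define
\begin{align*}
F_0&=\tfrac12\bigl[(Z_1-Z_0)^2+(Z_2-Z_1)^2+Z_2^2-s_2\bigr],\\
F_1&=F_0+\frac{Z_0^2}{2L}+cs_0-as_1,\qquad F_2=F_0-cs_0+as_1,\\
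F_3&=F_0+2Z_0Z_1-cs_0-as_1,\\
F_4&=\tfrac12\bigl[(Z_1-Z_0)^2+(Z_2-Z_1)^2+s_2\bigr]-cs_0-as_1 .
\end{align*}
The function $F_0$ grows quadratically. It attains its minimum $-\frac38$ only at $(\frac12,\frac12,\frac12)$, where its Hessian is positive definite. For small $a$, each of $F_1,F_2$ therefore has exactly one critical point near this point. That critical point is the global minimizer, and it lies at distance $O(a)$. For $F_1$, differentiation shows that it is $\bar Z=(\frac12-a,\frac12,\frac12)$. Thus
\[
F_*:=\min F_1=-\tfrac38-\tfrac32a^2+O(a^3).
\]
At the minimizer of $F_2$ we have $-cs_0+as_1=a(Z_1-Z_0)+a^2+O(a^3)$. Hence $\min F_2\ge-\frac38+\frac12a^2+O(a^3)$. As $a\to0$, $\min F_3$ tends to $\min(F_0+2Z_0Z_1)>-\frac38$. Finally, $s_i\le s_{i+1}+\sqrt{2|Z_{i+1}-Z_i|}$ gives $F_4\ge-Ca^{4/3}$. We fix $a$ so small that $F_1,\dots,F_4\ge F_*$ and
\begin{equation}\label{eq:concave}
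\frac1L-\frac c{(1-2a)^{3/2}}+a=-2a^2+O(a^3)<0 .
\end{equation}
From now on, constants may depend on $a$.

\emph{Step 2: steady states.} We show that steady pairs $(w_\varepsilon,v_\varepsilon)$ satisfy
\begin{equation}\label{eq:liminf}
\liminf_{\varepsilon\to0}\mathcal J(w_\varepsilon,v_\varepsilon)\ge F_* .
\end{equation}
We pass to a sequence realizing the lower limit, and may assume $\mathcal J\le0$ along it. The last bound in Lemma \ref{l:steady} holds on any interval. It shows that $v_\varepsilon$ is bounded in $L^2$ and $w_\varepsilon$ in $L^\infty$. The fluxes $U_\varepsilon=\frac12w_\varepsilon^2-\varepsilon w_\varepsilon'$ are then bounded in $H^1$. Along a subsequence they converge weakly and uniformly to a function $U$, and $U\ge0$ because $\varepsilon w_\varepsilon'\to0$ in distributions. We may also assume $w_\varepsilon(x)\to\eta(x)$ for $x\in S=\{-L,0,1,2,3\}$. Put $Z_i=U(i)$. Lemma \ref{l:riccati} gives $|\eta(i)|\le s_i$ for $i=0,1,2$, and clearly $\eta(-L)=\eta(3)=0$.

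For $x<x'$ in $S$ we claim:
\begin{equation}\label{eq:rule}
\text{if $U>0$ on $[x,x']$, then }\ \eta(x)=\sqrt{2U(x)}\ \text{ or }\ \eta(x')=-\sqrt{2U(x')} .
\end{equation}
Otherwise there is a smooth function $q$ with $q^2<2U$ on $[x,x']$, $q(x)>\eta(x)$ and $q(x')<\eta(x')$. For small $\varepsilon$ there is then a point where $w_\varepsilon=q$ and $w_\varepsilon'\ge q'$. At this point $\varepsilon q'\le\frac12q^2-U_\varepsilon$, which is impossible as $\varepsilon\to0$.

The left-hand side of \eqref{eq:liminf} is at least
\[
\mathcal J_0=\tfrac12\int_{-L}^3U'^2+c\eta(0)-a\eta(1)+\tfrac12\eta(2).
\]
If $U>0$ on $[2,3]$, then $\eta(2)=s_2$ by \eqref{eq:rule}, and $\mathcal J_0\ge F_4(Z)$. Suppose instead that $U$ has a zero in $[2,3]$, so that $\int_2^3U'^2\ge Z_2^2$. If $U$ also has a zero in $[0,1]$, then $\int_0^1U'^2\ge(Z_0+Z_1)^2$ and $\mathcal J_0\ge F_3(Z)$. If it has none, \eqref{eq:rule} leaves two cases. When $\eta(1)=-s_1$, we have $\mathcal J_0\ge F_2(Z)$. When $\eta(0)=s_0>0$, \eqref{eq:rule} shows that $U$ has a zero in $[-L,0]$, and hence $\mathcal J_0\ge F_1(Z)$. This proves \eqref{eq:liminf}.

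\emph{Step 3: a periodic flow.} For small $|\theta|$, let $U^\theta$ be the piecewise linear function with values $0,\ \frac12-a+\theta,\ \frac12+\theta,\ \frac12+\theta$ at the nodes $-L,0,1,2$. For small $\kappa>0$, define $X(t)$ and $\theta(t)$ by
\[
X=\tfrac32+\tfrac14\sin2\kappa t,\qquad\sqrt{1+2\theta}=1+2\dot X=1+\kappa\cos2\kappa t .
\]
Put
\[
y^0(x,t)=\begin{cases}\sqrt{2U^{\theta(t)}(x)},&x<X(t),\\[2pt]-\sqrt{\min\{1,3-x\}},&x>X(t),\end{cases}
\]
and let $u^0=y^0_t+y^0y^0_x$ away from the curve $x=X(t)$. We have $y_t^0=O(\kappa^2)$. The integral $\int y_t^0\,y^0y_x^0\,dx$ extends only over $(-L,1)$. It equals $\dot\theta$ times a function of $\theta$, so its time mean is zero. The mean of $\mathcal J(y^0,u^0)$ therefore equals, up to $O(\kappa^4)$, the mean of
\[
H(\theta)=F_1\bigl(\bar Z+\theta(1,1,0)\bigr)-\tfrac12\theta^2 .
\]
Here $H(0)=F_*$ and $H'(0)=0$, and $H''(0)$ is the negative number \eqref{eq:concave}. The mean cost is thus $F_*+\frac14H''(0)\kappa^2+O(\kappa^3)$. We fix $\kappa$ so that it is less than $F_*$.

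Next we mollify $y^0$ in $x$ near the corners $0,1,2$, and multiply it by smooth cutoffs near $-L$ and $3$, all on a small length scale $\rho$. Since $(y^0)^2$ vanishes linearly at the endpoints, $u^0$ stays uniformly bounded. It changes only on a set of measure $O(\rho)$, and the change in $y^0$ tends to zero uniformly. For small fixed $\rho$, the mean cost is still less than $F_*$, and $y^0$ is smooth away from the curve.

To smooth the shock, put $k=1+\dot X$ and $\xi=k(x-X)/(2\varepsilon)$. Let $\chi\in C_c^\infty(\frac98,\frac{15}8)$ equal $1$ near $[\frac54,\frac74]$, and define
\[
y^\varepsilon=y^0+\chi k\,(\operatorname{sgn}\xi-\tanh\xi),\qquad
u^\varepsilon=y_t^\varepsilon-\varepsilon y_{xx}^\varepsilon+y^\varepsilon y_x^\varepsilon .
\]
Near $[\frac54,\frac74]$ we have $y^\varepsilon=\dot X-k\tanh\xi$, and direct computation gives
\[
u^\varepsilon=\ddot X\,\bigl(1-\tanh\xi-\xi\cosh^{-2}\xi\bigr).
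\]
Elsewhere the correction and its derivatives are exponentially small. Hence $(y^\varepsilon,u^\varepsilon)$ is a smooth periodic trajectory, $y^\varepsilon$ is uniformly bounded, and $u^\varepsilon\to u^0$ boundedly and a.e. Also $\gamma(y^\varepsilon)=\gamma(y^0)$. By \eqref{eq:liminf}, for all small $\varepsilon$ the mean of $\mathcal J(y^\varepsilon,u^\varepsilon)$ lies below the steady infimum by a fixed positive amount.

\emph{Step 4: return to $\Pb$.} Let $\ell=L+3$ and $M=\nu\ell/\varepsilon$. Add to $\mathcal J$ the term $(2\lambda M^2\ell^2)^{-1}\int y^2$. This term is nonnegative, and it tends to zero along $y^\varepsilon$. We may therefore fix $\varepsilon$ so that the strict inequality persists. For this $\varepsilon$, the $H^1$ norm of a steady state is bounded by a multiple of the $L^2$ norm of its control. The steady infimum is thus continuous with respect to $\gamma\in H^{-1}(-L,3)$. The inequality still holds if we replace $\gamma(y)$ by $\int\tilde\gamma y$, where $\tilde\gamma$ is smooth and close to $\gamma$ in $H^{-1}$.

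Finally, we pass from a trajectory $(\hat y,\hat u)$ on $(-L,3)$ to one on $(0,1)$ by
\[
y(x,t)=M\hat y(\ell x-L,M\ell t),\qquad u(x,t)=M^2\ell\,\hat u(\ell x-L,M\ell t).
\]
This turns the viscosity $\varepsilon$ into $\nu$, and it is a bijection on steady pairs. With $y_d(x)=-\lambda M^3\ell^2\,\tilde\gamma(\ell x-L)$, the quantity $J-\frac12\norm{y_d}^2$ equals $\lambda M^4\ell$ times the modified functional. The theorem follows.
\end{proof}

\end{document}
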